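\documentclass[runningheads]{llncs}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,booktabs}

\def\CTVM{\mathsf{CTVM}}
\def\IM{\mathsf{IM}}
\def\IC{\mathsf{IC}}
\def\IBS{\mathsf{IBS}}
\def\IVM{\mathsf{IVM}}
\def\RVM{\mathsf{RVM}}
\def\OPT{\mathsf{OPT}}
\def\LP{\mathsf{LP}}
\def\eB{\mathbb B}
\def\hB{\hat{\mathbb B}}
\def\eE{\mathbb E}
\def\hmu{\hat\mu}

\begin{document}

\title{Cost-aware Targeted Viral Marketing: Ratio $1-1/e-\epsilon$ with a Number of Samples Linear in $1/\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Viral Marketing with a Number of Samples Linear in $1/\epsilon$}
\institute{}
\maketitle

\begin{abstract}
Cost-aware Targeted Viral Marketing ($\CTVM$) asks for a seed set of bounded cost and maximum expected benefit. Pham, Duong and Thai reach the ratio $1-1/\sqrt e-\epsilon$ with a number of importance samples proportional to $k/\epsilon^2$, up to a logarithm, where $k$ is the largest size of a feasible seed set. We give a polynomial-time algorithm with ratio $1-1/e-\epsilon$ whose sample bound is never of larger order. The bound replaces $k$ by a parameter that is at most $2k$ and, for $\epsilon\ge1/k$, at most $\epsilon n$. With unit benefits and arbitrary costs, which includes classical Influence Maximization, the worst-case number of samples drops from $O(n\epsilon^{-2}\log n)$ to $O(n\epsilon^{-1}\log n)$. The algorithm also accepts $\epsilon=0$. For unit costs its guarantee holds against the linear programming relaxation, and we prove that a guarantee of this kind requires $\Omega(n\epsilon^{-1}\log n)$ samples.
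\end{abstract}

\section{Introduction}

A viral marketing campaign pays a few members of a social network and relies on them to reach the others. Kempe {\em et al.} \cite{kem03} formalized the choice of these members as Influence Maximization ($\IM$) and analyzed the greedy algorithm for it. The problem contains maximum coverage, so no ratio above $1-1/e$ by a constant is achievable in polynomial time unless P${}={}$NP \cite{feige}.

Borgs {\em et al.} \cite{borgs} reduced $\IM$ to maximum coverage on random reverse reachable sets. After the refinements of Tang {\em et al.} \cite{tang14,tang15,opim}, the ratio $1-1/e-\epsilon$ is obtained with probability $1-\delta$ from $O(n(k\log(en/k)+\log(1/\delta))/(\epsilon^2\OPT))$ samples, for $n$ nodes and $k$ seeds. Nguyen {\em et al.} \cite{sketch} observed that samples consisting of one node need not be drawn. Seddighin \cite{sed} and Zhang \cite{zhang} recently removed the factor $k$ from the running time by cutting reverse searches short. The number of samples in their analyses is still at least quadratic in $1/\epsilon$; see, e.g., \cite[Theorem 3.7]{zhang}.

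Nguyen, Dinh and Thai \cite{ctvm} introduced Cost-aware Targeted Viral Marketing ($\CTVM$), where every node has a cost and a benefit. Li {\em et al.} \cite{tiptop} solve it almost exactly by integer programming, and Bian {\em et al.} \cite{bian} treat the case of unit benefits. Pham, Duong and Thai \cite{ivm} brought importance samples to $\CTVM$. Their algorithm $\IVM$ has ratio $1-1/\sqrt e-\epsilon$, and its expected number of samples is
\begin{equation}\label{eq:old}
O\Big(\frac{\Phi\log(M/\delta)}{\epsilon^2\,\OPT}\Big),\qquad M=k\max_{j\le k}\binom nj .
\end{equation}
Here $k$ is the largest size of a feasible set, $\Gamma$ is the total benefit, and $\Phi=\rho\Gamma$, where $\rho$ is the probability that a benefit sample has at least two nodes. (The theorem in \cite{ivm} is written with $\rho n$; its proof works with $\rho\Gamma$.) The ratio alone is easy to improve. Running the partial enumeration of Khuller {\em et al.} \cite{kmn} on \eqref{eq:old} samples gives $1-1/e-\epsilon$ by the usual union bound. To our knowledge this combination is the best previous guarantee in polynomial time, and it is our baseline.

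In this paper we lower the number of samples at the ratio $1-1/e-\epsilon$. Our contributions are the following.
\begin{itemize}
\item We present Relaxation-based Viral Marketing ($\RVM$). For every $\epsilon\in[0,1/2]$ it has ratio $1-1/e-\epsilon$ with probability $1-\delta$, and its expected number of samples is
\begin{equation}\label{eq:new}
O\Big(1+\frac{\Phi\,\big(\kappa\log(en/\kappa)+\log(2/\delta)\big)}{\eta^2\,\OPT}\Big),\qquad \eta=\max\{\epsilon,1/k\}
\end{equation}
(Theorems \ref{thm:ratio} and \ref{thm:samples}). The parameter $\kappa$ is at most $\min\{2k,\ \eta n,\ \eta\,\OPT/b_{\min}\}$, where $b_{\min}$ is the least benefit of an affordable node. The algorithm needs to know neither $\kappa$ nor $\OPT$.
\item The bound \eqref{eq:new} is never of larger order than \eqref{eq:old}. For arbitrary costs and benefits it is $O(1+\Phi n\log(2/(\epsilon\delta))/(\epsilon\,\OPT))$. For unit benefits it is $O(1+\rho n\epsilon^{-1}\log(n/\delta))$, whereas \eqref{eq:old} gives $O(\rho n\epsilon^{-2}\log(n/\delta))$ in the worst case (Corollary \ref{cor:main}).
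\item For unit costs, a variant of $\RVM$ achieves its ratio against the value of the linear programming (LP) relaxation. We prove a matching lower bound for all algorithms with such a guarantee (Theorem \ref{thm:lower}).
\end{itemize}

The earlier bounds estimate the benefit of every feasible set to within $\epsilon\,\OPT$. At that accuracy a quadratic dependence on $1/\epsilon$ is unavoidable; see Kehne \cite{kehne}. We avoid it by using the slack in the factor $1-1/e$ for LP rounding. A node with a large fractional value creates slack, so it may be estimated coarsely. Nodes with small values either create slack as well, or are so well covered that there cannot be many of them.

Several ingredients are known. The relaxation and pipage rounding are due to Ageev and Sviridenko \cite{as04}, and Karimi {\em et al.} \cite{karimi} applied them to sampled coverage objectives. Guessing three nodes comes from \cite{kmn,svi04}. Doubling the sample until a lower and an upper bound agree follows \cite{opim,ivm}. Slack in LP rounding was used in \cite{as04,bcm} to beat $1-1/e$ on special set systems, and trading variance against curvature is the standard source of fast rates in statistical learning \cite{bbm}. What we add is a confidence bound with a separate accuracy for each node, and the proof that the rounding slack pays for it.

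\smallskip\noindent\textbf{Organization.} Section 2 defines the problem and the parameter $\kappa$. Section 3 treats importance samples. Section 4 describes and analyzes $\RVM$. Section 5 proves the lower bound, and Section 6 concludes.

\section{Model and Problem Definitions}

Let $G=(V,E)$ be a directed graph without loops on $n\ge2$ nodes. In the Independent Cascade ($\IC$) model, each edge $(u,v)$ is live independently with probability $p(u,v)\in(0,1]$, and a seed set activates the nodes it reaches along live edges \cite{kem03}. Node $v$ has a cost $c(v)\ge0$ and a benefit $b(v)\ge0$. The expected total benefit of the nodes activated by $S$ is denoted $\eB(S)$. Table \ref{tab:sym} collects the notation.

\begin{definition}[$\CTVM$]
Given a budget $B>0$, call $S\subseteq V$ feasible if $c(S)=\sum_{v\in S}c(v)\le B$. Find a feasible set that maximizes $\eB(S)$.
\end{definition}

\begin{table}[h]
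\caption{Table of symbols}\label{tab:sym}
\centering
\begin{tabular}{ll@{\qquad}ll}
\toprule
$S^*$, $\OPT$ & a fixed optimal set, $\eB(S^*)$ & $\gamma(u)$ & $1-\prod_{(v,u)\in E}(1-p(v,u))$\\
$U$ & $\{v: c(v)\le B\}$ & $\Phi$ & $\sum_u\gamma(u)b(u)$\\
$k$ & largest size of a feasible set & $b_{\min}$ & $\min_{v\in U}b(v)$\\
$\alpha$ & $1-1/e$ & $\eta$ & $\max\{\epsilon,1/k\}$\\
$x(R)$ & $\sum_{v\in R}x_v$ & $\chi_S(R)$ & $1$ if $R\cap S\ne\emptyset$, else $0$\\
\bottomrule
\end{tabular}
\end{table}

Throughout, $\epsilon\in[0,1/2]$ and $\delta\in(0,1/2]$. We assume $\OPT>0$, which can be checked by reachability. We also assume $\Phi>0$, since otherwise $\eB$ is additive and known. For $x\in[0,1]^V$, we write $Z\sim x$ when $Z$ contains each $v$ independently with probability $x_v$.

\begin{definition}[Effective number of seeds]\label{def:kappa}
\[
\kappa=\max_{\emptyset\ne A\subseteq U}\ \frac{\eta\,|A|}{1+\eB(A)/\OPT+\eta\,c(A)/B}.
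\]
\end{definition}

Thus $\kappa$ is small when every large set of nodes either costs much more than $B/\eta$ or earns much more than $\OPT$.

\begin{lemma}\label{lem:kappa}
We have $1/3\le\eta k/3\le\kappa\le\min\{2k,\ \eta n,\ \eta\,\OPT/b_{\min}\}$, where the last term is omitted if $b_{\min}=0$.
\end{lemma}
\begin{proof}
For a feasible $A$ of size $k$ the denominator is at most $3$, which gives the lower bound. For every $A\subseteq U$ the denominator is at least $1$ and at least $|A|b_{\min}/\OPT$, which gives the last two upper bounds. Finally, partition $A$ into as few feasible sets as possible. At most one part costs $B/2$ or less, so there are at most $1+2c(A)/B$ parts. Hence $\eta|A|\le 2k(1+\eta c(A)/B)$. \qed
\end{proof}

\section{Importance Benefit Sampling}

Let $R(u)$ be the random set of nodes that reach $u$ along live edges. It equals $\{u\}$ with probability $1-\gamma(u)$. An \emph{importance benefit sample} ($\IBS$) \cite{ivm,sketch} is obtained by choosing $u$ with probability $\gamma(u)b(u)/\Phi$ and drawing $R(u)$ conditioned on $|R(u)|\ge2$. This takes one reverse search.

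Let $R_1,R_2,\dots$ be independent $\IBS$s. For a sample size $T$ put $\tau=\Phi/T$, and for a real function $h$ on subsets of $V$ define
\begin{align*}
\mu[h]&=\sum_{u\in V}(1-\gamma(u))\,b(u)\,h(\{u\})+\Phi\,\eE[h(R_1)],\\
\hmu[h]&=\sum_{u\in V}(1-\gamma(u))\,b(u)\,h(\{u\})+\tau\sum_{i=1}^Th(R_i).
\end{align*}
We have $\eB(S)=\sum_ub(u)\Pr[R(u)\cap S\neq\emptyset]$. Splitting each term according to whether $R(u)=\{u\}$ gives $\eB(S)=\mu[\chi_S]$, as in \cite{ivm}. The corresponding estimate $\hB(S)=\hmu[\chi_S]$ is a weighted coverage function, hence monotone and submodular.

We use the following standard form of the Chernoff bound, which holds for all sample sizes at once.

\begin{lemma}\label{lem:dev}
Fix a function $h$ with values in $[0,1]$, a number $\theta\in(0,1]$, and $t>0$. Each of the following holds for all $T\ge1$ simultaneously with probability at least $1-e^{-t}$:
\[
\text{\rm(a)}\ \ \mu[h]\ge(1-\theta)\hmu[h]-\frac{\tau t}{\theta},\qquad\quad
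\text{\rm(b)}\ \ \hmu[h]\ge(1-\theta)\mu[h]-\frac{\tau t}{\theta}.
\]
\end{lemma}
\begin{proof}
Let $p=\eE[h(R_1)]$ and $X_T=\sum_{i\le T}h(R_i)$. For real $\lambda$, convexity gives $\eE[e^{\lambda h(R_1)}]\le\exp((e^\lambda-1)p)$. So $\exp(\lambda X_T-(e^\lambda-1)pT)$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality it stays below $e^t$ with probability at least $1-e^{-t}$.

The choice $\lambda=\ln(1+\theta)\ge\theta(1-\theta)$ yields $\theta pT\ge\theta(1-\theta)X_T-t$. The choice $\lambda=-\theta$, together with $1-e^{-\theta}\ge\theta(1-\theta)$, yields $\theta X_T\ge\theta(1-\theta)pT-t$. Multiply by $\tau/\theta$ and add the nonnegative sum common to $\mu[h]$ and $\hmu[h]$. \qed
\end{proof}

\section{Relaxation-based Viral Marketing Algorithm}

\textit{\textbf{Algorithm description.}}
$\RVM$ works in rounds with $T=1,2,4,\dots$ samples. In each round it solves a relaxation, derives an upper bound $f_u$ on $\OPT$, and rounds the fractional solution so as to keep a lower bound $f_l$ on the benefit large. It stops when $f_l\ge(\alpha-\epsilon)f_u$. The parameters are
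\begin{gather*}
a=\tfrac1{240},\qquad J=\lceil\log_2(1/\eta)\rceil,\qquad \theta_j=2^ja\eta\quad(0\le j\le J),\\
t_0=\lceil\ln(2/\delta)\rceil,\qquad \Lambda_s=\lceil\ln(2n/s)\rceil\quad(1\le s\le n).
\end{gather*}
Note that $\theta_J<2a$ and $t_0,\Lambda_s\ge1$.

\emph{Relaxation.} For each feasible $Y$ with $|Y|\le3$, let
\[
U_Y=\{v\in U\setminus Y:\ \hB(Y\cup\{v\})-\hB(Y)\le\hB(Y)/3\}
\]
and consider the problem
\begin{equation}\label{eq:lp}
\begin{aligned}
\max\ \ &\hmu\big[R\mapsto\min\{1,x(R)\}\big]\\
\text{s.t.}\ \ &x\in[0,1]^V,\quad \textstyle\sum_vc(v)x_v\le B,\quad x=1\text{ on }Y,\quad x=0\text{ outside }Y\cup U_Y.
\end{aligned}
\end{equation}
This is a linear program of size polynomial in $n$ and $T$. From now on $Y$ denotes a set with the largest optimal value, $W$ is that value, and $x$ is an optimal solution. The upper-bound function is
\begin{equation}\label{eq:fu}
f_u=\frac{W+\tau t_0/\theta_0}{1-\theta_0}.
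\end{equation}

\emph{Levels.} A level map $\ell:V\to\{0,\dots,J\}$ gives node $v$ the accuracy $\theta(v)=\theta_{\ell(v)}$. For $S\subseteq V$, let $g_S(R)=\max_{v\in S\cap R}(1-\theta(v))$, with value $0$ if $S\cap R=\emptyset$. The lower-bound function is
\begin{equation}\label{eq:fl}
f_l(S;\ell,s)=\hmu[g_S]-2\tau\Lambda_s\sum_{v\in S}\frac1{\theta(v)}-\frac{4\tau(s+t_0)}{\theta_0}.
\end{equation}
Raising the level of a node discounts the samples it covers and lowers its penalty. The algorithm uses the levels
\begin{equation}\label{eq:levels}
\ell(v)=0\ \text{ for }v\in Y,\qquad \ell(v)=\min\{j\ge0:2^j\eta\ge x_v\}\ \text{ for }v\notin Y.
\end{equation}
They satisfy
\begin{equation}\label{eq:theta}
a\max\{\eta,x_v\}\le\theta(v)\le\theta_0+2ax_v\qquad(v\notin Y).
\end{equation}

\emph{Rounding.} For fixed $\ell$ and $s$, put $F(x')=\eE_{Z\sim x'}[f_l(Z;\ell,s)]$. The procedure $\mathsf{Round}$ starts at $x'=x$ and does the following.
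\begin{enumerate}
\item It sets each fractional coordinate of cost zero, in turn, to whichever of $0$ and $1$ gives the larger $F$.
\item While two coordinates $u,v$ are fractional, it considers the line through $x'$ with direction $\mathbf e_u/c(u)-\mathbf e_v/c(v)$. It moves to the better of the two endpoints of this line in $[0,1]^V$.
\item It returns the set of coordinates equal to $1$.
\end{enumerate}

\begin{algorithm}[h]
\KwIn{A $\CTVM$ instance, $\epsilon\in[0,1/2]$, $\delta\in(0,1/2]$}
\KwOut{A feasible seed set}
\For{$T=1,2,4,\dots$}{
Draw further $\IBS$s until there are $T$ of them\;
Solve \eqref{eq:lp} for all feasible sets of size at most $3$ to obtain $Y,x,W$\;
Compute $f_u$ by \eqref{eq:fu} and $\ell$ by \eqref{eq:levels}\;
\For{$s=1,\dots,n$}{
$S\leftarrow\mathsf{Round}(x,\ell,s)$\;
\lIf{$f_l(S;\ell,s)\ge(\alpha-\epsilon)f_u$}{\Return $S$}
}
}
\caption{$\RVM$ algorithm}\label{alg:rvm}
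\end{algorithm}

\noindent\textit{\textbf{Theoretical analysis.}}
We first show that $f_l$ and $f_u$ are valid bounds. The statement for $f_l$ is uniform over level maps, so the levels may depend on the samples.

\begin{lemma}[Lower-bound function]\label{lem:fl}
With probability at least $1-\delta/2$, we have $\eB(S)\ge f_l(S;\ell,s)$ for all $T$, all $S\subseteq V$, all level maps $\ell$, and all $s\in\{1,\dots,n\}$.
\end{lemma}
\begin{proof}
For every $s$, every $j$, and every pair of disjoint sets $A,A'\subseteq V$, apply Lemma \ref{lem:dev}(a) with
\[
h=\chi_{A\cup A'}-\chi_A,\qquad\theta=\theta_j,\qquad t=(|A|+|A'|)\Lambda_s+2s+j+t_0 .
\]
We have $\sum_{A,A'}e^{-(|A|+|A'|)\Lambda_s}=(1+2e^{-\Lambda_s})^n\le(1+s/n)^n\le e^s$. So the total failure probability is at most
\[
e^{-t_0}\sum_{s\ge1}e^{-s}\sum_{j\ge0}e^{-j}=e^{-t_0}\frac{e}{(e-1)^2}\le\frac\delta2 .
\]
Suppose that none of these inequalities fails, and fix $S,\ell,s$. Let $S_{\le j}$ be the set of nodes of $S$ with level at most $j$, let $S_{\le-1}=\emptyset$, and put $h_j=\chi_{S_{\le j}}-\chi_{S_{\le j-1}}$. Then $\sum_jh_j=\chi_S$ and $\sum_j(1-\theta_j)h_j=g_S$. Summing the inequalities for $h_0,\dots,h_J$ gives
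\[
\eB(S)\ge\hmu[g_S]-\tau\Lambda_s\sum_j\frac{|S_{\le j}|}{\theta_j}-\tau\sum_j\frac{2s+j+t_0}{\theta_j}.
\]
The first sum equals $\sum_{v\in S}\sum_{j\ge\ell(v)}1/\theta_j\le2\sum_{v\in S}1/\theta(v)$. The second is at most $(4s+2+2t_0)/\theta_0\le4(s+t_0)/\theta_0$. \qed
\end{proof}

\begin{lemma}[Upper-bound function]\label{lem:fu}
In every round, $W\ge\hB(S^*)$. With probability at least $1-\delta/2$, we have $f_u\ge\OPT$ in all rounds.
\end{lemma}
\begin{proof}
If $|S^*|\le3$, take $Y'=S^*$. Otherwise, form $Y'$ by choosing three nodes of $S^*$ greedily with respect to $\hB$. By submodularity, the marginal value of any $v\in S^*\setminus Y'$ over $Y'$ is at most each of the three greedy gains, and these sum to $\hB(Y')$. In both cases the indicator vector of $S^*$ is feasible for \eqref{eq:lp} with $Y'$. Hence $W\ge\hB(S^*)$. Now apply Lemma \ref{lem:dev}(b) with $h=\chi_{S^*}$, $\theta=\theta_0$ and $t=t_0$. \qed
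\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
$\mathsf{Round}$ runs in polynomial time and returns a feasible set $S$ with $f_l(S;\ell,s)\ge F(x)-\hB(Y)/3$.
\end{lemma}
\begin{proof}
With the convention $\theta_{J+1}=1$ we have $g_S=\sum_{j=0}^J(\theta_{j+1}-\theta_j)\chi_{S_{\le j}}$. Therefore $F(x')$ is an affine function plus a nonnegative combination of polynomially many terms $1-\prod_{v\in A}(1-x'_v)$, and it can be evaluated exactly. It is affine in each coordinate and has nonpositive mixed second derivatives, so it is convex along the lines of step 2. Every move thus preserves the cost, does not decrease $F$, and makes a further coordinate integral.

The returned set $S$ is therefore feasible and contains $Y$. At most one fractional coordinate $w$ remains. If there is none, then $f_l(S;\ell,s)\ge F(x)$. Otherwise $w\in U_Y$, and $F(x)$ is at most a convex combination of $f_l(S;\ell,s)$ and $f_l(S\cup\{w\};\ell,s)$. If $R$ meets $Y$, then $g_S(R)$ already has the largest possible value $1-\theta_0$. Hence $g_{S\cup\{w\}}-g_S\le\chi_{Y\cup\{w\}}-\chi_Y$, and adding $w$ increases $f_l$ by at most $\hB(Y\cup\{w\})-\hB(Y)\le\hB(Y)/3$. \qed
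\end{proof}

\begin{theorem}[Approximation ratio]\label{thm:ratio}
With probability at least $1-\delta$, $\RVM$ returns a feasible set $S$ with $\eB(S)\ge(1-1/e-\epsilon)\OPT$. Its running time is polynomial in the input size and the number of samples drawn.
\end{theorem}
\begin{proof}
The algorithm terminates almost surely by Theorem \ref{thm:samples} below. On the events of Lemmas \ref{lem:fl} and \ref{lem:fu}, its output satisfies $\eB(S)\ge f_l(S;\ell,s)\ge(\alpha-\epsilon)f_u\ge(\alpha-\epsilon)\OPT$. A round consists of $O(n^3)$ linear programs and $n$ calls to $\mathsf{Round}$. \qed
\end{proof}

It remains to show that the algorithm stops early. Put
\[
z(R)=\min\{1,x(R)\},\qquad D=\hmu[z(1-z)],\qquad y_v=\min\{1,x_v/\eta\},
\]
so that $W=\hmu[z]$. The next lemma shows that the discounts in $g_Z$ cost only $\theta_0W$, although an individual $\theta(v)$ can be a constant. It also shows that slack proportional to $D$ is left over.

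\begin{lemma}[Slack]\label{lem:slack}
For $Z\sim x$ we have
\[
\eE\,\hmu[g_Z]\ge(\alpha-\theta_0)W+\frac{\hB(Y)}e+\frac D6 .
\]
Moreover, $\hB(Y)\ge W/(2k)$.
\end{lemma}
\begin{proof}
Fix $R$ and write $z=z(R)$. If $R$ meets $Y$, then $z=1$ and $g_Z(R)=1-\theta_0=(\alpha-\theta_0)+1/e$. So for the first claim it suffices to prove
\begin{equation}\label{eq:point}
\eE[g_Z(R)]\ge(\alpha-\theta_0)z+z(1-z)/6\qquad\text{when }R\cap Y=\emptyset .
\end{equation}
Let $Q=\sum_{v\in R}x_v^2$ and $P=1-\prod_{v\in R}(1-x_v)$, and note that $P\le z$. Since $1-x_v\le\exp(-x_v-x_v^2/2)$,
\[
P\ge1-e^{-z}e^{-Q/2}\ge(1-e^{-z})+e^{-1}(1-e^{-Q/2}).
\]
The function $1-e^{-z}-\alpha z-z(1-z)/(2e)$ is concave on $[0,1]$ and vanishes at both ends, so it is nonnegative there. Also $1-e^{-Q/2}\ge(1-e^{-1/2})\min\{1,Q\}$, and $e^{-1}(1-e^{-1/2})>1/7$. Therefore
\[
P\ge\alpha z+z(1-z)/6+\min\{1,Q\}/7 .
\]
By the upper bound in \eqref{eq:theta},
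\[
g_Z(R)\ge(1-\theta_0)\chi_Z(R)-2a\min\{1,x(Z\cap R)\}.
\]
As $\eE[x(Z\cap R)]=Q$, we obtain $\eE[g_Z(R)]\ge P-\theta_0z-2a\min\{1,Q\}$. This proves \eqref{eq:point}, because $2a<1/7$.

For the second claim, we have $z\le\chi_Y+\sum_{v\in U_Y}x_v(\chi_{Y\cup\{v\}}-\chi_Y)$ pointwise. Hence $W\le\hB(Y)(1+x(V)/3)$. The maximum of $x'(V)$ over $x'\in[0,1]^V$ of cost at most $B$ is attained with at most one fractional coordinate, so $x(V)\le k+1$. Finally, $1+(k+1)/3\le2k$. \qed
\end{proof}

We now bound the penalty in \eqref{eq:fl}, which is essentially $\tau\Lambda_s\sum_vy_v$. For the rest of this section fix
\[
s=\lceil\kappa\rceil\le n,\qquad\Lambda=\Lambda_s,\qquad\zeta=a^2/100 .
\]
We regard the quantities of round $T$ as defined even if the algorithm stopped earlier.

\begin{lemma}[Penalty]\label{lem:pen}
Fix $T$ and $t\ge t_0$ such that
\begin{equation}\label{eq:cond}
\tau(s\Lambda+t)\le\zeta\eta^2\,\OPT .
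\end{equation}
With probability at least $1-e^{-t}$, round $T$ satisfies
\[
\OPT\le4W\qquad\text{and}\qquad\tau\Lambda\sum_vy_v\le\zeta(28\eta W+4D).
\]
\end{lemma}
\begin{proof}
For each $A\subseteq V$, apply Lemma \ref{lem:dev}(b) to $\chi_A$ with $\theta=1/2$ and parameter $|A|\Lambda+s+t$. Since $\sum_Ae^{-|A|\Lambda}\le e^s$, with probability at least $1-e^{-t}$ every $A$ satisfies $\eB(A)\le2\hB(A)+4\tau(|A|\Lambda+s+t)$. Condition on samples for which this holds. From \eqref{eq:cond} we get $\tau(s+t)\le\zeta\OPT$ and $\tau\Lambda\le\zeta\eta^2\OPT/\kappa$. Thus
\begin{equation}\label{eq:unif}
\eB(A)\le2\hB(A)+4\zeta\,\OPT\,\big(1+\eta|A|/\kappa\big)\qquad\text{for all }A\subseteq V.
\end{equation}
Take $A=S^*$. By Lemma \ref{lem:kappa} we have $\eta|S^*|/\kappa\le3$, and by Lemma \ref{lem:fu} we have $\hB(S^*)\le W$. So $\OPT\le2W+16\zeta\OPT$, which gives $\OPT\le4W$.

Next, insert \eqref{eq:unif} into Definition \ref{def:kappa}. For every $A\subseteq U$,
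\begin{equation}\label{eq:size}
(1-4\zeta)\frac{\eta|A|}{\kappa}\le1+4\zeta+\frac{2\hB(A)}{\OPT}+\frac{\eta\,c(A)}B .
\end{equation}
Let $A\sim y$. Then $A\subseteq U$ and $\eE[\eta\,c(A)]\le B$. For each $R$, with $z=z(R)$,
\[
\Pr[A\cap R\ne\emptyset]\le\min\Big\{1,\frac{x(R)}\eta\Big\}=\frac{\min\{\eta,z\}}\eta\le z+\frac{z(1-z)}\eta .
\]
The last step uses $\min\{\eta,z\}=z\min\{\eta,z\}+(1-z)\min\{\eta,z\}\le\eta z+(1-z)z$. Hence $\eE[\hB(A)]\le W+D/\eta$. Taking expectations in \eqref{eq:size} gives
\[
\frac\eta\kappa\sum_vy_v\le6+\frac{4(W+D/\eta)}{\OPT}\le\frac{28W+4D/\eta}{\OPT}.
\]
The claim follows from $\tau\Lambda\le\zeta\eta^2\OPT/\kappa$. \qed
\end{proof}

\begin{lemma}[Stopping]\label{lem:stop}
If $T$ is a power of two and \eqref{eq:cond} holds for some $t\ge t_0$, then $\RVM$ draws at most $T$ samples with probability at least $1-e^{-t}$.
\end{lemma}
\begin{proof}
Assume the conclusions of Lemma \ref{lem:pen}. Together with \eqref{eq:cond} and $\theta_0=a\eta$, they give
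\begin{equation}\label{eq:small}
\frac{\tau(s\Lambda+t)}{\theta_0}\le\frac{4\zeta}a\,\eta W .
\end{equation}
By the lower bound in \eqref{eq:theta}, $x_v/\theta(v)\le y_v/a$ for $v\notin Y$. So for $Z\sim x$, the expected total of the two terms subtracted in \eqref{eq:fl} is at most
\begin{align*}
2\tau\Lambda\Big(\frac3{\theta_0}+\frac1a\sum_vy_v\Big)+\frac{4\tau(s+t_0)}{\theta_0}
&\le\frac{10\,\tau(s\Lambda+t)}{\theta_0}+\frac{2\zeta}a(28\eta W+4D)\\
&\le\frac\zeta a(96\eta W+8D)\ \le\ a\eta W+\frac D6 .
\end{align*}
Let $S=\mathsf{Round}(x,\ell,s)$. By Lemmas \ref{lem:round} and \ref{lem:slack}, and since $1/e-1/3>1/30$,
\begin{equation}\label{eq:final}
f_l(S;\ell,s)\ge(\alpha-2a\eta)W+\Big(\frac1e-\frac13\Big)\hB(Y)\ge\Big(\alpha-2a\eta+\frac1{60k}\Big)W .
\end{equation}
By \eqref{eq:small}, $f_u\le W(1+a\eta)/(1-a\eta)$, and so $W\ge(1-2a\eta)f_u$. The coefficient of $W$ on the right of \eqref{eq:final} lies in $(0,1)$. Therefore
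\[
\frac{f_l(S;\ell,s)}{f_u}\ge\alpha+\frac1{60k}-4a\eta=\alpha+\frac1{60k}-\frac{\max\{\epsilon,1/k\}}{60}\ge\alpha-\epsilon ,
\]
and the stopping test succeeds. \qed
\end{proof}

\begin{theorem}[Number of samples]\label{thm:samples}
The expected number of samples drawn by $\RVM$ is
\[
O\Big(1+\frac{\Phi\,\big(\kappa\log(en/\kappa)+\log(2/\delta)\big)}{\eta^2\,\OPT}\Big).
\]
The same bound holds with probability at least $1-\delta/2$.
\end{theorem}
\begin{proof}
Let $N=\Phi(s\Lambda+t_0)/(\zeta\eta^2\OPT)$, and let $T^*\le1+2N$ be the least number in $\{1,2,4,\dots\}$ that is at least $N$. For each $i\ge0$, condition \eqref{eq:cond} holds with $T=2^iT^*$ and $t=2^it_0$. By Lemma \ref{lem:stop}, more than $2^iT^*$ samples are drawn with probability at most $e^{-2^it_0}$. The case $i=0$ gives the high-probability statement. The expectation is at most
\[
T^*+\sum_{i\ge0}2^iT^*e^{-2^i}\le2T^*.
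\]
Finally, $1/3\le\kappa\le n$ implies $s\Lambda=O(\kappa\log(en/\kappa))$. \qed
\end{proof}

\begin{corollary}\label{cor:main}
The expected number of samples of $\RVM$ is $O(1+N')$ for each of the following values of $N'$:
\begin{enumerate}
\item[\rm(i)] $N'=\dfrac{\Phi\log(M/\delta)}{\eta^2\,\OPT}$, for all instances;
\item[\rm(ii)] $N'=\dfrac{\Phi\,n\log(2/(\eta\delta))}{\eta\,\OPT}$, for all instances;
\item[\rm(iii)] $N'=\dfrac{\Phi\log(n/\delta)}{\eta\,b_{\min}}$, whenever $b_{\min}>0$.
\end{enumerate}
Here $1/\eta=\min\{1/\epsilon,k\}$. In particular, for unit benefits and arbitrary costs, $O(1+\rho n\epsilon^{-1}\log(n/\delta))$ samples give the ratio $1-1/e-\epsilon$, and $O(1+\rho nk\log(n/\delta))$ samples give the ratio $1-1/e$.
\end{corollary}
\begin{proof}
The function $u\ln(en/u)$ increases on $(0,n]$. From $\kappa\le\min\{2k,n\}$ we get $\kappa\ln(en/\kappa)\le2k\ln(en/k)=O(\log M)$, which proves (i). From $1/3\le\kappa\le\eta n$ we get $\kappa\ln(en/\kappa)\le\eta n\ln(e/\eta)$ and $\ln(2/\delta)\le3\eta n\ln(2/\delta)$, which proves (ii). Since $\kappa\ge1/3$, we have $\kappa\log(en/\kappa)+\log(2/\delta)=O(\kappa\log(n/\delta))$, and (iii) follows from $\kappa\le\eta\,\OPT/b_{\min}$. \qed
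\end{proof}

\section{Lower Bound on the Number of Samples}

With unlimited computation, maximizing $\hB$ exactly at a fixed accuracy already beats $1-1/e$. So no information-theoretic lower bound for the ratio $1-1/e-\epsilon$ against $\OPT$ can grow as $\epsilon\to0$. The standard algorithms, however, satisfy a stronger guarantee. Let costs be unit, let $B=k$, and define
\[
\LP=\max\big\{\mu[R\mapsto\min\{1,x(R)\}]:\ x\in[0,1]^V,\ x(V)\le k\big\}\ \ge\ \OPT .
\]
Both greedy and pipage rounding achieve the factor $1-1/e$ against the LP value of a coverage instance (see, e.g., \cite[Section 3]{bcm}). The same benchmark is available for $\RVM$.

\begin{corollary}\label{cor:lp}
For unit costs, $B=k$ and $\epsilon\ge1/k$, a variant of $\RVM$ returns a feasible $S$ with $\eB(S)\ge(1-1/e-\epsilon)\LP$ with probability at least $1-\delta$, within the sample bound of Theorem \ref{thm:samples}.
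\end{corollary}
\begin{proof}
In \eqref{eq:lp} use only $Y=\emptyset$, replace $U_Y$ by $V$, and require $x(V)=k$. By monotonicity the last requirement does not lower $W$, so still $W\ge\hB(S^*)$. Moreover $W\ge\hmu[h^*]$, where $h^*(R)=\min\{1,x^*(R)\}$ for a fixed $x^*$ attaining $\LP$. Lemma \ref{lem:dev}(b) applied to $h^*$ shows that $f_u\ge\LP$ in all rounds with probability at least $1-\delta/2$.

Since $x(V)$ is an integer, $\mathsf{Round}$ ends at an integral point and loses nothing. Lemma \ref{lem:fl}, Lemma \ref{lem:pen} and the first claim of Lemma \ref{lem:slack} are unchanged. The proof of Lemma \ref{lem:stop} then goes through without the term $1/(60k)$. It gives $f_l/f_u\ge\alpha-4a\eta\ge\alpha-\epsilon$, because $\eta=\epsilon$. \qed
\end{proof}

We now show that this bound is optimal in the worst case. The algorithms considered know the graph, the costs, the benefits and the values $\gamma(u)$. They learn about the edge probabilities only through independent $\IBS$s, as $\RVM$ does. The proof is a standard change of measure on a planted instance.

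\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\epsilon\le1/48$, and let $k,q,r$ be integers with $k\ge1/\epsilon$, $q\ge(512k/\epsilon^4)^2$ and $k/\epsilon\le r\le q$. There is a family of $\IC$ instances with $n=3q$, unit costs, unit benefits, $B=k$, $\Phi=q$ and $\OPT=\Theta(r)$ with the following property. Suppose an algorithm draws at most $T$ samples and, on each instance, returns a feasible $S$ with $\eB(S)\ge(1-1/e-\epsilon)\LP$ with probability at least $1/2$. Then
\[
T>\frac{kq\ln q}{4608\,\epsilon^2r}=\Omega\Big(\frac{\Phi k\log n}{\epsilon^2\,\OPT}\Big).
\]
For $r=\lceil k/\epsilon\rceil$ this is $\Omega(n\epsilon^{-1}\log n)$.
\end{theorem}
\begin{proof}
\emph{Construction.} The nodes are $u_i,u_i',w_i$ for $1\le i\le q$. Each edge $(u_i',u_i)$ has probability $1$. For all $j\le q$ and $i\le r$ there is an edge $(w_j,u_i)$ with probability $p_j$. Let $d=24\epsilon\le1/2$. Each $w_j$ is either \emph{good}, with $p_j=1/k$, or \emph{bad}, with $p_j=(1-d)/k$.

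For every labelling, $\gamma(u_i)=1$ and all other nodes have $\gamma=0$. An $\IBS$ consists of $u_i$ and $u'_i$ for a uniform $i$ and, if $i\le r$, of each $w_j$ independently with probability $p_j$. Any $k$ nodes $w_j$ earn at least $(1-e^{-1/2})r$, and $\OPT\le r+2k$. So $\OPT=\Theta(r)$.

Make each $w_j$ good independently with probability $\pi=2k/(\epsilon^2q)\le1/2$, and let $H$ be the set of good nodes. By Chebyshev's inequality, $|H|\ge k/\epsilon^2$ with probability at least $7/8$.

\emph{A successful output has many good nodes.} Suppose $|H|\ge k/\epsilon^2$. Put $x=k/|H|$ on $H$ and $x=0$ elsewhere. For a sample with $i\le r$, the variable $X=x(R)$ has mean $1$ and variance at most $k/|H|\le\epsilon^2$. Hence $\eE\min\{1,X\}=1-\eE|X-1|/2\ge1-\epsilon/2$. So $\LP\ge(1-\epsilon/2)r$, and success requires $\eB(S)\ge(\alpha-3\epsilon/2)r$.

If $|S|\le k$ and $|S\cap H|\le k/2$, then $\sum_{w_j\in S}p_j\le1-d/2$. Consequently
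\[
\prod_{w_j\in S}(1-p_j)\ge\exp\Big(-\frac{1-d/2}{1-1/k}\Big)\ge\exp\Big(-1+\frac d2-\frac2k\Big)\ge\frac{1+10\epsilon}e .
\]
Apart from the nodes $u_i$ activated by the $w_j$, each seed accounts for at most two active nodes. Thus
\[
\eB(S)\le(\alpha-10\epsilon/e)r+2k\le(\alpha-10\epsilon/e+2\epsilon)r<(\alpha-3\epsilon/2)r .
\]
So success requires $|S\cap H|>k/2$.

\emph{Good nodes are hard to find.} We may assume that the algorithm draws exactly $T$ samples and always outputs at most $k$ nodes. Suppose $T\le kq\ln q/(8d^2r)$, which is the quantity in the statement. Let $P_j^1$ and $P_j^0$ be the joint laws of the other labels, the samples and the algorithm's coins, given that $w_j$ is good and bad respectively. They differ only in the indicator of $w_j$ in samples with $i\le r$. With $p=(1-d)/k$, the second moment of their likelihood ratio under $P^0_j$ is
\[
\Big(1+\frac rq\cdot\frac{(d/k)^2}{p(1-p)}\Big)^T\le\exp\Big(\frac{4d^2rT}{kq}\Big)\le\sqrt q .
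\]
By the Cauchy--Schwarz inequality, $P_j^1(w_j\in S)\le q^{1/4}P_j^0(w_j\in S)^{1/2}$. Also $(1-\pi)\sum_jP_j^0(w_j\in S)\le\eE|S|\le k$. A second use of Cauchy--Schwarz gives
\[
\eE|S\cap H|=\pi\sum_jP_j^1(w_j\in S)\le\pi q^{1/4}\sqrt{2kq}=\frac{2k\sqrt{2k}}{\epsilon^2q^{1/4}}\le\frac k8 .
\]
By Markov's inequality, $|S\cap H|>k/2$ has probability at most $1/4$. Averaged over labellings, the algorithm succeeds with probability at most $1/4+1/8<1/2$, a contradiction. \qed
\end{proof}

Up to a factor of $4$, the bound also applies to the expected number of samples of an algorithm that succeeds with probability $3/4$: stop it at four times that expectation. So for constant $\delta\le1/4$ and the parameters of Theorem \ref{thm:lower}, the worst-case sample complexity of the guarantee $(1-1/e-\epsilon)\LP$ for $\IM$ is $\Theta(n\epsilon^{-1}\log n)$.

\section{Conclusion}

$\RVM$ approximates $\CTVM$ within $1-1/e-\epsilon$, and its sample bound has the effective number of seeds $\kappa$ where earlier bounds have $k$. For unit benefits this saves a factor $1/\epsilon$ in the worst case, and the result is optimal for guarantees relative to the LP value.

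When $\kappa=\Theta(k)$ and $\epsilon\ge1/k$, our bound has the same order as \eqref{eq:old}. Theorem \ref{thm:lower} shows that this is unavoidable on some instances for LP-relative guarantees. The saving is in samples and not in time: $\RVM$ solves many linear programs, its constants are not optimized, and we report no experiments. Two questions remain open. One is whether the same number of samples can be combined with nearly linear running time. The other is whether a polynomial-time algorithm that competes only with $\OPT$ can depend on $1/\epsilon$ less than linearly.

\begin{thebibliography}{99}
\bibitem{as04} Ageev, A.A., Sviridenko, M.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. 8(3), 307--328 (2004)
\bibitem{bbm} Bartlett, P.L., Bousquet, O., Mendelson, S.: Local Rademacher complexities. Ann. Statist. 33(4), 1497--1537 (2005)
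\bibitem{bcm} Bhore, S., Chan, T.M., Manurangsi, P.: Approximation algorithms for geometric maximum coverage. arXiv:2607.29160 (2026)
\bibitem{bian} Bian, S., Guo, Q., Wang, S., Yu, J.X.: Efficient algorithms for budgeted influence maximization on massive social networks. PVLDB 13(9), 1498--1510 (2020)
\bibitem{borgs} Borgs, C., Brautbar, M., Chayes, J., Lucier, B.: Maximizing social influence in nearly optimal time. In: SODA (2014)
\bibitem{feige} Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM 45(4), 634--652 (1998)
\bibitem{karimi} Karimi, M.R., Lucic, M., Hassani, H., Krause, A.: Stochastic submodular maximization: the case of coverage functions. In: NeurIPS (2017)
\bibitem{kehne} Kehne, G.: Proportionality from sampled approvals. arXiv:2606.10446 (2026)
\bibitem{kem03} Kempe, D., Kleinberg, J., Tardos, \'E.: Maximizing the spread of influence through a social network. In: KDD (2003)
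\bibitem{kmn} Khuller, S., Moss, A., Naor, J.: The budgeted maximum coverage problem. Inf. Process. Lett. 70(1), 39--45 (1999)
\bibitem{tiptop} Li, X., Smith, J.D., Dinh, T.N., Thai, M.T.: TipTop: (almost) exact solutions for influence maximization in billion-scale networks. arXiv:1701.08462 (2017)
\bibitem{ctvm} Nguyen, H.T., Dinh, T.N., Thai, M.T.: Cost-aware targeted viral marketing in billion-scale networks. In: INFOCOM (2016)
\bibitem{sketch} Nguyen, H.T., Nguyen, T.P., Phan, N., Dinh, T.N.: Importance sketching of influence dynamics in billion-scale networks. In: ICDM (2017)
\bibitem{ivm} Pham, C.V., Duong, H.V., Thai, M.T.: Cost-aware targeted viral marketing: approximation with less samples. arXiv:1910.04134 (2019)
\bibitem{sed} Seddighin, S.: Maximizing social influence in almost linear time. arXiv:2609.36236 (2026)
\bibitem{svi04} Sviridenko, M.: A note on maximizing a submodular set function subject to a knapsack constraint. Oper. Res. Lett. 32(1), 41--43 (2004)
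\bibitem{opim} Tang, J., Tang, X., Xiao, X., Yuan, J.: Online processing algorithms for influence maximization. In: SIGMOD (2018)
\bibitem{tang15} Tang, Y., Shi, Y., Xiao, X.: Influence maximization in near-linear time: a martingale approach. In: SIGMOD (2015)
\bibitem{tang14} Tang, Y., Xiao, X., Shi, Y.: Influence maximization: near-optimal time complexity meets practical efficiency. In: SIGMOD (2014)
\bibitem{zhang} Zhang, Z.: Budget-independent influence maximization in nearly linear time. arXiv:2609.23604 (2026)
\end{thebibliography}

\end{document}
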